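# Long-Horizon Coalition Portfolio Selection with Recursive Utility: A Turnpike Theorem and Selection of the Worst Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time-consistent consumption of a coalition of Epstein–Zin investors with different discount rates as the horizon tends to infinity. We show that the equilibrium ODE of Wang and Zhou is a gradient flow, and deduce that consumption always converges. When risk aversion is below the reciprocal of the EIS, the coalition can have arbitrarily many stationary equilibria. For equally weighted agents, and under an explicit condition on the average discount rate, the finite-horizon equilibria select the stationary equilibrium with the *lowest* coalition value. The resulting loss is unbounded, and long-run consumption can collapse discontinuously when some agents become more impatient. Finally, convergence can fail for three agents with different EISs.

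**Keywords.** Portfolio selection, recursive utility, coalition, time-inconsistency, turnpike, gradient flow, equilibrium selection.

**AMS subject classifications.** 91G10, 91B10, 93E20, 34D05.

## 1 Introduction

Following Strotz [17], a decision maker who cannot commit is usually modeled as playing a game against his or her future selves. On an infinite horizon, such games often have many equilibria (see Phelps and Pollak [15] and Krusell and Smith [12]). A common remedy is to solve the finite-horizon game and let the horizon grow (see Krusell, Kuruşçu, and Smith [11]). This presupposes that the limit exists, and it does not say whether the limit is a good equilibrium.

A group whose members discount at different rates is such a decision maker (see Jackson and Yariv [9]). Wang and Zhou [19] consider $N$ agents who pool their wealth and have Epstein–Zin utilities [1, 7]. The agents share the risk aversion $\gamma$ and the elasticity of intertemporal substitution (EIS) $(1-\alpha)^{-1}$, but each has an individual discount rate $\rho_i$. For a fixed horizon, they construct an equilibrium from $N$ coupled nonlinear ODEs.

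We ask whether a long-lived coalition settles on a consumption rule, and if so, on which one. Our answers are as follows.

(i) The equilibrium ODE is the gradient flow of an explicit function. As a result, each agent's consumption rate converges as the horizon grows (Theorem 4.1). This holds for any number of agents and arbitrary discount rates, and it includes the cases $\gamma>1$ and $\alpha<0$.

(ii) In the setting of [19], and provided the average discount rate is not too large, the limit of total consumption is the largest zero of an explicit scalar function. This is the stationary equilibrium with the lowest coalition value (Theorem 4.2).

(iii) The threshold $\gamma=1-\alpha$, which in [19] determines who consumes more, also separates uniqueness from multiplicity of stationary equilibria (Theorem 4.3).

| | Stationary equilibria | Long-run total consumption as $\rho$ rises |
|---|---|---|
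| $\gamma\in[1-\alpha,1)$ | Exactly one | Increases smoothly |
| $\gamma\in(0,1-\alpha)$ | Can be arbitrarily many | Can jump down by any factor |

Table 1: Equally weighted agents, each with a positive stand-alone long-run consumption rate

(iv) The common EIS is essential. For three agents with different EISs, consumption can oscillate forever, even though the market has constant coefficients and the stationary equilibrium is unique (Theorem 4.4).

### 1.1 Literature review on coalitions with recursive utility

Pre-committed Pareto optima and their dynamics have been studied by Lucas and Stokey [13], Epstein [6], and Dumas, Uppal, and Wang [2]. The time-consistent model used here appears in Wang, Yong, and Zhou [18] for two agents and in [19] for $N$ agents. Both papers keep the horizon fixed.

### 1.2 Literature review on stationary equilibria without commitment

The closest results concern one CRRA agent with non-exponential discounting. Ekeland and Lazrak [3] and Ekeland and Pirvu [5] derive a scalar equation for stationary linear equilibria, and [5] contains an example with two of them. Equation (3.2) below is its recursive analogue. Karp [10] ranks multiple equilibria by welfare. Finite horizons are treated by Ekeland, Mbodji, and Pirvu [4] and by Mbodji and Pirvu [14], whose utility-weighted discount rate corresponds to our $\bar\delta$. To our knowledge, the gradient structure and the comparison theorem proved here are new even for CRRA utility.

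Section 2 sets up the model, and Section 3 derives its gradient structure. Section 4 states the main results, and Section 5 interprets them. The main proofs are in Section 6.

## 2 The model and problem formulation

The coalition's wealth satisfies

$$dX=\Big[\nu+(\mu-\nu)\sum_i\pi_i-\sum_ic_i\Big]X\,ds+\sigma\sum_i\pi_i\,X\,dW,\qquad X(t)=x>0,$$

with $\mu>\nu$ and $\sigma>0$. Agent $i$'s utility solves

$$Y_i(s)=\mathbb E_s\Big[\int_s^Tg_i\big(c_i(l)X(l),Y_i(l)\big)dl+B_i\frac{X(T)^{1-\gamma}}{1-\gamma}\Big],$$

where

$$g_i(z,Y)=\alpha_i^{-1}\Big[z^{\alpha_i}\big((1-\gamma)Y\big)^{1-\frac{\alpha_i}{1-\gamma}}-\rho_i(1-\gamma)Y\Big].$$

Here $\gamma\in(0,\infty)\setminus\{1\}$, $\alpha_i\in(-\infty,1)\setminus\{0\}$, $\rho_i\in\mathbb R$, and $B_i>0$. The coalition's objective is $J(t,x;\pi,c)=\sum_i\lambda_iY_i(t)$ with $\lambda_i>0$. Only the ratios of the $\lambda_i$ matter. The model solved in [19] has $\gamma\in(0,1)$, $\alpha_i=\alpha\in(0,1)$, equal weights, and $B_i=1$.

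As in [19], strategies $(\pi,c)$ are bounded nonnegative deterministic functions of time. If $\alpha_i<0$, we also require $c_i$ to be bounded away from zero. Again as in [19], $Y_i$ is the Markovian solution

$$Y_i=\frac{u_i^{(1-\gamma)/\alpha_i}X^{1-\gamma}}{1-\gamma}.$$

By Itô's formula, $u_i>0$ is determined by the linear equation

$$-\frac{du_i}{ds}=\Big[\alpha_i\Big(R(\pi)-\sum_jc_j\Big)-\rho_i\Big]u_i+c_i^{\alpha_i},\qquad u_i(T)=B_i^{\alpha_i/(1-\gamma)},\tag{2.1}$$

where $R(\pi)=\nu+(\mu-\nu)\sum_j\pi_j-\frac12\gamma\sigma^2(\sum_j\pi_j)^2$.

**Definition 2.1** ([19]). A strategy $(\bar\pi,\bar c)$ is an *equilibrium Pareto investment-consumption strategy* (EPICS) if

$$\limsup_{\varepsilon\downarrow0}\frac{J(t,x;\pi^\varepsilon,c^\varepsilon)-J(t,x;\bar\pi,\bar c)}{\varepsilon}\le0$$

for all $t<T$, $x>0$, and strategies $(\pi,c)$. Here $(\pi^\varepsilon,c^\varepsilon)$ equals $(\pi,c)$ on $[t,t+\varepsilon)$ and $(\bar\pi,\bar c)$ afterwards.

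Introduce the constants

$$\delta_i=\rho_i-\alpha_i\Big(\nu+\frac{(\mu-\nu)^2}{2\gamma\sigma^2}\Big),\quad \beta_i=\frac{\alpha_i}{1-\alpha_i},\quad k_i=\frac{1-\gamma}{\alpha_i},\quad p_i=\frac1{q_i}=\frac{1-\gamma}{\gamma\beta_i}.$$

When $\delta_i>0$, the number $\delta_i/(1-\alpha_i)$ is Merton's infinite-horizon consumption rate for agent $i$ alone. For $\theta\in(0,\infty)^N$, set

$$S=\sum_j\lambda_j\theta_j,\quad w_i=\frac{\lambda_i\theta_i}{S},\quad y_i=\Big(\frac{\lambda_i}{S}\Big)^{\beta_i}\theta_i^{-q_i},\quad c_i=w_iy_i,\quad C=\sum_jc_j.\tag{2.2}$$

We write $\bar\delta=\sum_iw_i\delta_i$. With a prime denoting differentiation in the remaining time $\tau=T-t$, the *equilibrium ODE* is

$$\theta_i'=k_i\theta_i\,(y_i-\delta_i-\alpha_iC),\qquad\theta_i(0)=B_i.\tag{2.3}$$

The next statement is the verification theorem of [19]. We recall the argument because our parameter range is larger.

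**Proposition 2.2.** *If (2.3) has a positive solution on $[0,T]$, then*

$$\sum_i\bar\pi_i=\frac{\mu-\nu}{\gamma\sigma^2},\qquad \bar c_i(t)=c_i(T-t)$$

*define an EPICS. Agent $i$'s utility is $\theta_i(T-t)x^{1-\gamma}/(1-\gamma)$, and the coalition's value is $S(T-t)x^{1-\gamma}/(1-\gamma)$.*

*Proof.* With $u_i=\theta_i^{\alpha_i/(1-\gamma)}$, (2.2) gives $c_i^{\alpha_i}=u_iy_i$. Hence (2.3) is (2.1) for this strategy. The first-order conditions show that the strategy maximizes the concave function

$$\mathcal H(\pi,c)=S\Big(R(\pi)-\sum_ic_i\Big)+\sum_i\frac{\lambda_i\theta_i}{\alpha_i}\Big(\frac{c_i^{\alpha_i}}{u_i}-\rho_i\Big).$$

A deviation on $[t,t+\varepsilon)$ changes $u_i$ by $O(\varepsilon)$ there and leaves it unchanged afterwards. By (2.1), it therefore changes $J$ by

$$x^{1-\gamma}\int_t^{t+\varepsilon}\big[\mathcal H(\pi,c)-\mathcal H(\bar\pi,\bar c)\big]ds+O(\varepsilon^2),$$

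and the integrand is nonpositive. ∎

Our problem is thus to describe $c(\tau)$ as $\tau\to\infty$.

## 3 Stationary equilibria and gradient structure of the model

**Definition 3.1.** A *stationary equilibrium* is a rest point $\theta^*\in(0,\infty)^N$ of (2.3). A star marks the quantities (2.2) evaluated at $\theta^*$.

At a rest point, $\delta_i+\alpha_iC^*=y_i^*>0$. So (2.1) shows that, whatever the $B_i$, agent $i$'s utility from the associated constant strategy tends to $\theta_i^*x^{1-\gamma}/(1-\gamma)$ as $T\to\infty$. By the proof of Proposition 2.2, this strategy is an equilibrium for these infinite-horizon utilities.

Put $\Lambda_i=\lambda_i^{1/\gamma}$ and $Z(y)=\sum_i\Lambda_iy_i^{-p_i}$. From (2.2),

$$\lambda_i\theta_i=\Lambda_iy_i^{-p_i}S^{1-1/\gamma}.$$

Hence $\theta\mapsto y$ is a diffeomorphism of $(0,\infty)^N$, with inverse determined by

$$S=Z(y)^\gamma,\qquad w_i=\frac{\Lambda_iy_i^{-p_i}}{Z(y)}.\tag{3.1}$$

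On the interval $I=\{z>0:\delta_i+\alpha_iz>0\text{ for all }i\}$, define

$$H(z)=\sum_{i=1}^N\Lambda_i\,\frac{\delta_i-(1-\alpha_i)z}{(\delta_i+\alpha_iz)^{p_i}}.\tag{3.2}$$

At the point $y=(\delta_i+\alpha_iz)_i$ we have

$$C(y)-z=H(z)/Z(y).\tag{3.3}$$

Therefore $\theta^*\mapsto C^*$ is a bijection from the stationary equilibria onto the zeros of $H$ in $I$.

We now impose a common EIS.

**(H1)** $\alpha_1=\dots=\alpha_N=\alpha$.

Under (H1), we drop the index from $\beta,k,p,q$ and write

$$v_i=y_i-\delta_i-\alpha C,\qquad\bar v=\sum_iw_iv_i=(1-\alpha)C-\bar\delta.$$

Then $\theta_i'=k\theta_iv_i$ and $S'=kS\bar v$. Let $\psi(s)=s^{1-q}/(1-q)$ if $q\ne1$, and $\psi(s)=\log s$ if $q=1$.

**Proposition 3.2.** *Let (H1) hold, and define*

$$\Phi(\theta)=k\Big[\sum_i\lambda_i^{1+\beta}\psi(\theta_i)-S^\beta\sum_i\lambda_i\delta_i\theta_i\Big],\qquad G(\theta)=S^\beta\Big[\operatorname{diag}\Big(\frac{\lambda_i}{\theta_i}\Big)+\frac\beta S\lambda\lambda^\top\Big].$$

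*Then $G$ is positive definite, and (2.3) reads $\theta'=G^{-1}\nabla\Phi$. Along solutions,*

$$\Phi'=D:=k^2S^{1+\beta}\Big[\sum_iw_i(v_i-\bar v)^2+(1+\beta)\bar v^2\Big].\tag{3.4}$$

*Proof.* By the Cauchy–Schwarz inequality, $(\sum_i\lambda_i\xi_i)^2\le S\sum_i\lambda_i\xi_i^2/\theta_i$. Since $\beta>-1$, the matrix $G$ is positive definite. Since $\beta\bar v=\alpha C-\beta\bar\delta$,

$$\partial_i\Phi=k\lambda_iS^\beta(y_i-\delta_i-\beta\bar\delta)=k\lambda_iS^\beta(v_i+\beta\bar v)=(G\theta')_i.$$

Multiplying by $\theta_i'$ and summing gives (3.4). ∎

**Remark 3.3.** The diagonal part of $G$ is a multiple of the Shahshahani metric of replicator dynamics (see [8]). The potential $\Phi$ is not the coalition's value, so its increase says nothing about the welfare ranking of the limit.

## 4 The main results

### 4.1 Turnpike theorem

**Theorem 4.1.** *Let (H1) hold. Then (2.3) has a unique positive solution on $[0,\infty)$, and $c(\tau)$ converges as $\tau\to\infty$. Write $C_\infty=\lim C(\tau)$.*

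*(i) If $p>0$, then either $\theta(\tau)$ converges to a stationary equilibrium, or $S(\tau)\to\infty$ and $C_\infty=0$.*

*(ii) If $p<0$, then either $C_\infty=0$, or $y_i(\tau)\to(\delta_i+\alpha C_\infty)^+$ for all $i$. In the latter case, $C_\infty$ is a zero of the sum (3.2) restricted to the agents with $\delta_i+\alpha C_\infty>0$.*

*(iii) If all $\delta_i>0$, then $C_\infty>0$. If $C_\infty$ is a simple zero of $H$ in $I$, then the convergence is exponential.*

### 4.2 Selection of the worst stationary equilibrium

We return to the setting of [19], where $B=1$.

**(H2)** $\gamma\in(0,1)$, $\alpha_i=\alpha\in(0,1)$, $\lambda_i=1$, $B_i=B$, and $\rho_1\le\dots\le\rho_N$.

Under (H2), the constants $\beta,k,p,q$ are positive. By (3.1),

$$S^*=\Big(\sum_i(\delta_i+\alpha C^*)^{-p}\Big)^\gamma.\tag{4.1}$$

So a stationary equilibrium with higher total consumption has a strictly lower coalition value. We will use the condition

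$$\frac1N\sum_{i=1}^N\frac{\delta_i}{1-\alpha}\le C(0)=N^{-\beta}B^{-\beta/(1-\gamma)}.\tag{4.2}$$

It says that the average Merton rate does not exceed the coalition's consumption rate at the terminal date. For any given discount rates, it holds once $B$ is small enough.

**Theorem 4.2.** *Let (H2) hold.*

*(i) If $\theta^*$ is a stationary equilibrium with $S^*\ge NB$, then*

$$\sum_{i=1}^j\theta_i(\tau)\le\sum_{i=1}^j\theta_i^*,\qquad j=1,\dots,N,\quad\tau\ge0.$$

*(ii) Suppose that (4.2) holds. If $H$ has no zero in $I$, then $C_\infty=0$. Otherwise, $C_\infty$ is the largest zero of $H$, and $\theta(\tau)$ converges to the stationary equilibrium with the lowest coalition value.*

### 4.3 Uniqueness and multiplicity

**Theorem 4.3.** *Fix $\gamma,\alpha\in(0,1)$ and $B>0$. Consider coalitions satisfying (H2) with all $\delta_i>0$.*

*(i) If $\gamma\ge1-\alpha$, every such coalition has exactly one stationary equilibrium. Moreover, $C_\infty$ is real analytic and strictly increasing in each $\rho_i$.*

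*(ii) If $\gamma<1-\alpha$, then for every integer $M\ge2$ some such coalition satisfies (4.2) and has at least $2M-1$ stationary equilibria. One of them has more than $M$ times the value of the selected one.*

*(iii) If $\gamma<1-\alpha$, then for every $M>1$ there are $N$, a vector $\rho$, and vectors $\tilde\rho\ge\rho$ arbitrarily close to $\rho$, all satisfying (4.2), such that $C_\infty(\tilde\rho)<C_\infty(\rho)/M$.*

### 4.4 Failure of the turnpike property under heterogeneous EIS

**Theorem 4.4.** *Consider three agents with EISs $2$, $4$, and $40$. For every sufficiently small $\gamma>0$, there are discount rates with all $\delta_i>0$, and weights $\lambda_i$ tending to $1$ as $\gamma\to0$, with the following properties.*

*(i) There is exactly one stationary equilibrium.*

*(ii) Each solution of (2.3) is global and stays in a compact subset of $(0,\infty)^3$.*

*(iii) The consumption $c(\tau)$ has no limit when $(B_1,B_2,B_3)=(1,1,1)$. The same is true for almost every $(B_1,B_2,B_3)$.*

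**Remark 4.5.** When $H$ has several zeros and (H2) or (4.2) fails, we do not in general identify the selected one. The parameters in Theorem 4.4 are chosen so that the proof can be checked by hand; they are not a calibration.

## 5 Interpretation and numerics

### 5.1 Who gains from the selection

In a stationary equilibrium $\bar v=0$, that is, $C^*=\bar\delta/(1-\alpha)$. The coalition follows Merton's rule for a utility-weighted discount rate. By (3.1), higher consumption shifts the weights $w_i^*$ toward the impatient agents, which in turn raises this rate. This feedback produces the multiplicity.

At the terminal date all weights are equal, so the impatient count for more than in any stationary equilibrium. The proof of Theorem 4.2 shows that this bias is never reversed.

**Proposition 5.1.** *Let (H2) and (4.2) hold with $\gamma\le1-\alpha$, and suppose that a stationary equilibrium exists. Then the selected one is the best stationary equilibrium for the most impatient agent.*

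*Proof.* We have

$$(\theta_N^*)^{\alpha/(1-\gamma)}=\frac{(c_N^*)^\alpha}{y_N^*}=\Big[\sum_i\Big(\frac{\delta_N+\alpha C^*}{\delta_i+\alpha C^*}\Big)^{p-1}\Big]^{-\alpha}\frac{(C^*)^\alpha}{\delta_N+\alpha C^*}.$$

Since $p\ge1$, the first factor is nondecreasing in $C^*$. The second is strictly increasing up to $\delta_N/(1-\alpha)$, and $H$ has no zero beyond this point. Now apply Theorem 4.2. ∎

### 5.2 Comparison with the one-agent CRRA model

Consider one sophisticated investor with utility $z^\alpha/\alpha$ and discount function $\sum_i\omega_ie^{-\rho_it}$, where $\omega_i>0$ and $\sum_i\omega_i=1$ (see [4, 5]). The equilibrium consumption rate $C$ is determined by

$$\vartheta_i'=C^\alpha-(\delta_i+\alpha C)\vartheta_i,\qquad\vartheta_i(0)=1,\qquad C=\Big(\sum_i\omega_i\vartheta_i\Big)^{-1/(1-\alpha)}.$$

This is (2.3) with $\gamma=1-\alpha$, $\lambda_i=\omega_i^{1-\alpha}$, and $\theta_i=\omega_i^\alpha\vartheta_i$. Theorem 4.1 therefore gives a turnpike theorem for every finite mixture of exponential discount functions.

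### 5.3 A numerical example

Take $N=10$, $\gamma=1/3$, $\alpha=1/2$, $B=1$, $\delta_1=0.0005$, and $\delta_2=\dots=\delta_{10}=0.05$. Then $p=2$, and (4.2) reads $0.0901\le0.1$. With $z=s/1000$, the equation $H(z)=0$ becomes

$$10s^3-683s^2+8009s-10900=0.$$

| $C^*$ | $S^*$ | $\theta_1^*$ | $\theta_2^*=\dots=\theta_{10}^*$ | Selected |
|---|---|---|---|---|
| 0.00157 | 84.9 | 84.4 | 0.054 | No |
| 0.01295 | 28.6 | 25.1 | 0.383 | No |
| 0.05379 | 14.2 | 6.62 | 0.840 | **Yes** |

Table 2: The three stationary equilibria (rounded)

In the selected equilibrium, the coalition would need about $14.6$ times its wealth to reach the value of the first one.

## 6 Appendix: Proof of the main results

### Appendix A: Proof of Theorem 4.1

**Step 1. A priori bounds.** On the maximal interval of existence, (2.2) gives $y_i'/y_i=-k(\beta\bar v+qv_i)$. Equivalently,

$$(1-\alpha)\frac{y_i'}{y_i}=-\gamma v_i-(1-\gamma)\bar v=\gamma(\delta_i-y_i)+(1-\gamma)\bar\delta+(\alpha+\gamma-1)C.\tag{6.1}$$

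We have $0<C\le\max_jy_j$. So at an index $i$ where $y_i$ is maximal, the right side is at most

$$(\gamma+|1-\gamma|)\max_j|\delta_j|-\min\{\gamma,1-\alpha\}\,y_i.$$

Hence $y$ is bounded above, and then $|y_i'/y_i|$ is bounded. The solution is therefore global, and $y$ is Lipschitz on $[0,\infty)$. It is unique because the vector field is smooth.

**Step 2. The zeros of $D$.** Let $\Omega=(0,\infty)^N$ if $p>0$, and $\Omega=[0,\infty)^N\setminus\{0\}$ if $p<0$. By (3.1), the quantities $S,w,\theta,c,v,\Phi,D$ are continuous functions of $y\in\Omega$. Moreover, $S>0$ and $C>0$ on $\Omega$.

Suppose $D(y)=0$, and let $A=\{i:y_i>0\}$. By (3.4), $\bar v=0$ and $y_i=\delta_i+\alpha C$ for $i\in A$. As in (3.3), $C$ is then a zero of $H_A$, the sum (3.2) restricted to $A$.

The function $H_A$ is analytic on the interval $\{z>0:\delta_i+\alpha z>0\text{ for }i\in A\}$. If $\alpha>0$, it is negative for large $z$. If $\alpha<0$, then $\delta_i>0$ on $A$, and it is positive for small $z$. So $H_A$ has at most countably many zeros, and the same is true of $D$ on $\Omega$.

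**Step 3. The case of a limit point in $\Omega$.** Suppose that $y(\tau_n)\to y^\infty\in\Omega$ for some $\tau_n\to\infty$. Since $\Phi$ is nondecreasing along the solution, it converges to $\Phi(y^\infty)$. Thus $\int_0^\infty D\,d\tau<\infty$. Because $y$ is Lipschitz and $D$ is continuous, $D$ vanishes at every limit point in $\Omega$.

If $y(\tau)$ did not converge to $y^\infty$, it would cross every sufficiently small sphere around $y^\infty$ at arbitrarily large times. Each such sphere would contain a limit point in $\Omega$. This would give uncountably many zeros of $D$, contrary to Step 2. Hence $y(\tau)\to y^\infty$, and $c(\tau)$ converges with $C_\infty>0$.

If $p>0$, then $y^\infty$ is a rest point by Step 2. If $p<0$ and $y_i^\infty=0$, the right side of (6.1) tends to $\gamma(\delta_i+\alpha C_\infty)$, which must therefore be nonpositive. Together with Step 2, this gives the limit described in (ii).

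**Step 4. The remaining case.** Suppose there is no limit point in $\Omega$. If $p<0$, then $y\to0$, so $c\to0$ and $S\to0$. If $p>0$, then $y_{\min}=\min_jy_j\to0$, so $S\to\infty$. Since $y$ is bounded,

$$c_i\le\text{const}\cdot y_i\,(y_{\min}/y_i)^p\le\text{const}\cdot y_{\min}^{\min\{p,1\}}\to0.$$

This proves (i) and (ii).

In both subcases, $k^{-1}\log S\to+\infty$. Its derivative is $(1-\alpha)C-\bar\delta$, which is eventually negative if all $\delta_i>0$. So the present case cannot occur when all $\delta_i>0$.

**Step 5. The rate.** Let $C_\infty\in I$ be a simple zero of $H$. Then $\theta(\tau)$ converges to the corresponding rest point. The Jacobian of (2.3) there is $G^{-1}\nabla^2\Phi$, so its eigenvalues are real. It also equals $k\operatorname{diag}(\theta_i)\,(\partial v/\partial y)(\partial y/\partial\theta)$. By (3.3),

$$\det\frac{\partial v}{\partial y}=1-\alpha\sum_i\frac{\partial C}{\partial y_i}=-\frac{H'(C_\infty)}Z\ne0.$$

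The rest point is thus hyperbolic, and the stable manifold theorem gives exponential convergence. ∎

### Appendix B: Proof of Theorem 4.2

For (i), continuous dependence on $B$ allows us to assume $S^*>NB$. Agents with the same discount rate have the same $\theta_i(\cdot)$ and the same $\theta_i^*$. In Steps 1–3 we therefore index by type, with $\delta_1<\dots<\delta_L$ and $n_l$ agents of type $l$. Put

$$S_j=\sum_{l\le j}n_l\theta_l,\qquad a_j=\frac{S_j}{S_j^*},\qquad\zeta_l=\frac{\theta_l}{\theta_l^*}.$$

We prove the stronger statement

$$a_1(\tau)<a_2(\tau)<\dots<a_L(\tau)<1,\qquad\tau\ge0.\tag{6.2}$$

In the terminology of [16], the monotonicity of $a_j$ says that the utility weights dominate the stationary ones in the reversed hazard rate order. Statement (i) follows from (6.2), because the partial sums of $\theta_i-\theta_i^*$ vary affinely within each type.

**Step 1. Preliminaries.** Whenever $\theta_l=\theta_{l+1}$, we have

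$$(\log\theta_l-\log\theta_{l+1})'=k(\delta_{l+1}-\delta_l)>0.$$

Hence $\theta_1\ge\dots\ge\theta_L$ and $y_1\le\dots\le y_L$ at all times.

The sequence $y_l^*=\delta_l+\alpha C^*$ is strictly increasing, so $\theta_l^*$ is strictly decreasing by (3.1). Thus $\zeta_l(0)=B/\theta_l^*$ is strictly increasing. Since $a_j$ is a weighted average of $\zeta_1,\dots,\zeta_j$, (6.2) holds at $\tau=0$. We also have

$$y_l=y_l^*a_L^{-\beta}\zeta_l^{-q},\qquad(\log\zeta_l)'=k\big[y_l-y_l^*-\alpha(C-C^*)\big].\tag{6.3}$$

Suppose that (6.2) first fails at $\tau_0>0$. In Steps 2 and 3, everything is evaluated at $\tau_0$, where $a_1\le\dots\le a_L\le1$. The $a_j$ are not all equal to $1$: otherwise $\theta(\tau_0)=\theta^*$, contradicting uniqueness for (2.3).

**Step 2. Three inequalities.** Fix $j\le L$. For $l\le j$, put $b_l=\zeta_l/a_j$, and define

$$\langle f\rangle=\frac1{S_j^*}\sum_{l\le j}n_l\theta_l^*f_l,\qquad F=a_L^{-\beta}a_j^{-q}\ge1.$$

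Then $\langle b\rangle=1$ and $y_l=Fy_l^*b_l^{-q}$. For every nondecreasing sequence $f$, summation by parts gives

$$\langle f(b-1)\rangle=\sum_{l<j}(f_{l+1}-f_l)\frac{S_l^*}{S_j^*}\Big(1-\frac{a_l}{a_j}\Big)\ge0.\tag{6.4}$$

Set $m=\langle y^*\rangle$, $M=\langle y^*b\rangle$, and $K=\langle y^*b^{1-q}\rangle$. We claim that

$$M\ge m,\qquad K-m\le(1-q)^+(M-m),\qquad K\le y_j^*,\tag{6.5}$$

and that $M=m$ only if $a_1=\dots=a_j$.

The assertions on $M-m$ follow from (6.4) with $f=y^*$.

If $q\le1$, concavity gives $b^{1-q}\le1+(1-q)(b-1)$. This yields the second inequality. It also yields $\langle b^{1-q}\rangle\le1$, and hence the third.

If $q>1$, convexity gives $b^{1-q}-1\le-(q-1)b^{-q}(b-1)$. Applying (6.4) with $f=y$, we obtain

$$K-m\le-(q-1)F^{-1}\langle y(b-1)\rangle\le0.$$

Since $m\le y_j^*$, this proves (6.5).

Finally, (6.3) gives

$$(\log a_j)'=\langle b\,(\log\zeta)'\rangle=k\big[FK-M-\alpha(C-C^*)\big].\tag{6.6}$$

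**Step 3. No inequality in (6.2) can fail.** Suppose that $a_L=1$, and take $j=L$. Then $F=1$, $C=K$, and $C^*=m$. Also $M>m$, because the $a_l$ are not all equal to $1$. By (6.5) and (6.6),

$$(\log a_L)'=k\big[(1-\alpha)(K-m)-(M-m)\big]\le-k\alpha(M-m)<0.$$

This is impossible, since $a_L<1$ before $\tau_0$.

Thus $a_L<1$, and $a_j=a_{j+1}$ for some $j<L$. For this $j$ we have $F>1$, $\zeta_{j+1}=a_j$, and $y_{j+1}=Fy_{j+1}^*$. By (6.3), (6.5), and (6.6),

$$\Big(\log\frac{\zeta_{j+1}}{a_j}\Big)'=k\big[(F-1)(y_{j+1}^*-K)+(M-K)\big]>0.$$

This is also impossible, since before $\tau_0$ the inequality $a_{j+1}>a_j$ forces $\zeta_{j+1}>a_j$. Hence (6.2) holds, and (i) is proved.

**Step 4. Proof of (ii).** We return to indexing by agents. Let $\theta^*$ be any stationary equilibrium, and put $\hat y=N^{-1}\sum_iy_i^*$. The weights $w_i^*$ decrease as $y_i^*$ increases, so $C^*=\sum_iw_i^*y_i^*\le\hat y$ by Chebyshev's sum inequality. Thus

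$$\hat y=\frac1N\sum_i\delta_i+\alpha C^*\le\frac1N\sum_i\delta_i+\alpha\hat y,$$

and (4.2) gives $\hat y\le C(0)$. Since $y_i(0)=C(0)$ for every $i$, Jensen's inequality yields

$$Z(y^*)\ge N\hat y^{-p}\ge NC(0)^{-p}=Z(y(0)).$$

By (3.1), $S^*\ge NB$. Part (i) now gives $S(\tau)\le S^*$ for *every* stationary equilibrium.

If one exists, then $S$ is bounded. By Theorem 4.1(i), $\theta(\tau)$ converges to a stationary equilibrium, whose value must be minimal. By (4.1), it corresponds to the largest zero of $H$. If none exists, Theorem 4.1(i) gives $C_\infty=0$. ∎

### Appendix C: Proof of Theorem 4.3

Here $I=(0,\infty)$ and $H(z)=\alpha^{-1}(\alpha z)^{1-p}Q(z)$, where

$$Q(z)=\sum_i\varphi\Big(\frac{\alpha z}{\delta_i+\alpha z}\Big),\qquad\varphi(s)=s^{p-1}(\alpha-s).$$

The function $Q$ is positive for small $z$ and negative for large $z$. Also, $p\le1$ if and only if $\gamma\ge1-\alpha$.

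**Proof of (i).** If $p\le1$, then $\varphi'<0$ on $(0,1)$. So $\partial Q/\partial z<0$ and $\partial Q/\partial\delta_i>0$. The claim follows from the implicit function theorem and Theorem 4.1.

From now on $p>1$. Then $\varphi$ is continuous on $[0,1]$, with $\varphi(0)=0$, $\varphi(1)=-(1-\alpha)$, and $\varphi\ge-1$.

**Proof of (ii).** Choose positive integers $n_1,\dots,n_M$ with $n_j\varphi(\alpha/2)>\sum_{l<j}n_l$. For each $j$, take $n_j$ agents with $\delta=\eta^{M+1-j}$. Condition (4.2) holds for small $\eta>0$.

For $s\in(0,1)$, put $z_j(s)=\eta^{M+1-j}s/(\alpha(1-s))$. As $\eta\to0$,

$$Q(z_j(s))\to n_j\varphi(s)-(1-\alpha)\sum_{l<j}n_l.$$

The limit is positive for $s=\alpha/2$ and negative for $s=(1+\alpha)/2$. So for small $\eta$, the function $Q$ alternates in sign at $2M$ increasing points and has at least $2M-1$ zeros.

One zero is $O(\eta^M)$, and by (4.1) it has $S^*\ge\text{const}\cdot\eta^{-Mp\gamma}$. The largest zero exceeds $z_M(\alpha/2)$, so it has $S^*\le\text{const}\cdot\eta^{-p\gamma}$. By Theorem 4.2, the largest zero is selected. The ratio of the two values tends to infinity as $\eta\to0$.

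**Proof of (iii).** Let $\kappa=-\max\{\varphi(s):\frac{1+\alpha}2\le s\le1\}>0$. Choose integers $n_0$ and $n$ with

$$n_0\kappa>2\beta^{p-1},\qquad n\varphi(\alpha/2)>n_0.$$

Take a first group of $n_0$ agents with $\delta=\eta d$, where $\eta\in(0,1)$. Take a second group of $n$ agents with

$$\delta=d,\ da,\ \dots,\ da^{n-1},\qquad1\le a\le a_0:=2^{1/(p-1)}.$$

Fix $d>0$ so small that (4.2) holds for all these $a$ and $\eta$. Set

$$z_-=\frac{\eta d(1+\alpha)}{\alpha(1-\alpha)},\qquad z_+=\min\Big\{\frac d{2-\alpha},\ \frac{\beta d}\alpha\,n^{-1/(p-1)}\Big\},$$

and fix $\eta$ so small that $z_+>Mz_-$.

For $z\ge z_-$, the first group contributes less than $-2\beta^{p-1}$ to $Q(z)$. Any agent contributes at most $t^{p-1}\mathbf 1_{\{t<\beta\}}$, where $t=\alpha z/\delta$. We obtain three facts.

- For every $a$, the second group contributes at most $\beta^{p-1}$ when $z\le z_+$. So $Q<0$ on $[z_-,z_+]$.
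- For $a=a_0$, summing a geometric series shows that the second group contributes at most $2\beta^{p-1}$ for all $z$. So $Q<0$ on $[z_-,\infty)$.
- For $a=1$, we have $Q(d/(2-\alpha))\ge n\varphi(\alpha/2)-n_0>0$. So $Q$ has a zero above $z_+$.

The zeros of $Q$ are bounded uniformly in $a$. Hence the set of $a$ for which $Q$ has a zero in $[z_+,\infty)$ is compact, and its maximum $a_*$ is less than $a_0$. By Theorem 4.2, $C_\infty\ge z_+$ at $a=a_*$, while $C_\infty<z_-$ for every $a\in(a_*,a_0]$. ∎

### Appendix D: Proof of Theorem 4.4

Let

$$\epsilon=(2,4,40),\qquad\omega=\tfrac1{100}(1,1,98),\qquad d=\big(75,-100,\tfrac{25}{98}\big),$$

so that $\sum_i\omega_i=1$ and $\sum_i\omega_id_i=0$. For small $\gamma$, set

$$\alpha_i=1-\frac1{\epsilon_i},\qquad y_i^*=1+\gamma d_i,\qquad\delta_i=y_i^*-\alpha_i>0,\qquad\Lambda_i=\omega_i(y_i^*)^{p_i}.$$

Then $\lambda_i=\Lambda_i^\gamma\to1$ as $\gamma\to0$. By (3.1), $y^*$ is a rest point with $w^*=\omega$ and $C^*=1$. These parameters will be rescaled slightly in Step 4.

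**Step 1. The rest point is unique.** We have

$$\gamma^{-1}H(1+4\gamma s)=\sum_i\omega_i\Big(d_i-\frac{4s}{\epsilon_i}\Big)\Big(1+\frac{4\gamma\alpha_is}{y_i^*}\Big)^{-p_i}.$$

All zeros satisfy $-100\le s\le37.5$, since otherwise the three terms have the same sign. As $\gamma\to0$, we have $\gamma\alpha_ip_i\to1/\epsilon_i$. So on this interval the function converges in $C^1$ to $e^{-s}\Gamma(s)$, where

$$\Gamma(s)=(0.75-0.02s)e^{-s}-1-0.01s+(0.25-0.098s)e^{0.9s}.$$

Here $\Gamma(0)=0$, and

$$\Gamma'(s)=(0.02se^{-s}-0.01)+e^{-s}\big[(0.127-0.0882s)e^{1.9s}-0.77\big].$$

The first bracket is negative because $se^{-s}\le1/e$. The function $(0.127-0.0882s)e^{1.9s}$ attains its maximum at $s_0=0.127/0.0882-1/1.9<1$. Its maximum is

$$\frac{0.0882}{1.9}e^{1.9s_0}<0.05e^2<0.77.$$

Thus $\Gamma'<0$, and the limit function has a single zero, which is simple. For small $\gamma$, the only zero of $H$ is therefore $1$.

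**Step 2. The rest point is unstable.** Put $\xi_i=-\beta_i^{-1}\log y_i$ and $f_i=(y_i-\delta_i)/\alpha_i$. Then $\theta_i'/\theta_i=(1-\gamma)(f_i-C)$. By (2.2) and (3.1),

$$\xi_i'=\gamma f_i+\sum_jw_j\big[(1-\gamma)f_j-y_j\big],\qquad w_j\propto\Lambda_je^{(1-\gamma)\xi_j/\gamma}.$$

Write $E_j=\epsilon_jy_j^*$. At the rest point, $f_j=1$, $\partial f_j/\partial\xi_j=-E_j$, and $\partial y_j/\partial\xi_j=y_j^*-E_j$. The Jacobian is therefore

$$A_{ij}=-\gamma E_i\mathbf 1_{\{i=j\}}+\omega_j(\gamma E_j-1-d_j).$$

The determinant formula for a rank-one perturbation gives

$$\gamma^{-2}\det(\gamma\chi\,\mathrm{Id}-A)=\sum_j\omega_j(\gamma\chi+1+d_j)\prod_{l\ne j}(\chi+E_l).$$

As $\gamma\to0$, this polynomial converges locally uniformly to

$$0.76(\chi+4)(\chi+40)-0.99(\chi+2)(\chi+40)+1.23(\chi+2)(\chi+4)=\chi^2-0.76\chi+52.24.$$

The limit has two nonreal roots with real part $0.38$. By Hurwitz's theorem, for small $\gamma$ the matrix $A$ has two eigenvalues of size $O(\gamma)$ with positive real part. Since $\operatorname{tr}A\to-1$, the third eigenvalue is negative.

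By the stable manifold theorem, the set $\mathcal W$ of initial values whose solutions converge to the rest point consists of that point and two orbits. In particular, $\mathcal W$ has measure zero.

**Step 3. Compactness.** With $u_i=\theta_i^{\alpha_i/(1-\gamma)}$, we have

$$u_i'=-(\delta_i+\alpha_iC)u_i+c_i^{\alpha_i}.\tag{6.7}$$

Using $C\ge c_i$ and maximizing over $c_i$ gives $u_i'\le-\delta_iu_i+(1-\alpha_i)u_i^{-\beta_i}$. Hence $\theta$ is bounded above. Next,

$$\frac{S'}S=(1-\gamma)\sum_iw_i\Big(\frac{y_i}{\beta_i}-\frac{\delta_i}{\alpha_i}\Big),\qquad y_i\ge\Big(\frac{\lambda_i}S\Big)^{\beta_i+q_i}.$$

So $S'>0$ when $S$ is small, and $S$ is bounded away from zero.

For small $\gamma$ we have $q_i<1$, so $c_i=(\lambda_i/S)^{1+\beta_i}\theta_i^{1-q_i}$ is bounded. Since $S$ and $C$ are bounded, (2.2) and (2.3) show that $\theta_i'>0$ whenever $\theta_i$ is small. This proves (ii).

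If $c(\tau)$ converges, then so does $u(\tau)$, by (6.7) and $\delta_i>0$. The limit of $\theta$ is then a positive rest point. Thus $c(\tau)$ has no limit unless $\theta(0)\in\mathcal W$.

**Step 4. The terminal weights $(1,1,1)$.** Let $m_i=1/(\beta_i+q_i)$ and $\kappa>0$. If $\theta$ solves the ODE with parameters $(\lambda_i,\delta_i)$, then $\kappa^{-m_i}\theta_i(\kappa\tau)$ solves it with parameters $(\kappa^{m_i}\lambda_i,\kappa\delta_i)$. The new consumption is $\kappa c(\kappa\tau)$.

This rescaling preserves the conclusions of Steps 1–3, and it sends the initial value $(\kappa^{m_i})_i$ to $(1,1,1)$. It therefore suffices to find $\kappa$ arbitrarily close to $1$ with $(\kappa^{m_i})_i\notin\mathcal W$.

In the coordinates $\log\theta_i$, these initial values form the line $\mathbb Rm$. The vector field has the analytic components $(1-\gamma)(f_i-C)$. Suppose that the line meets $\mathcal W$ at uncountably many points. Then some nonconstant solution lies on the line at uncountably many times, and hence at all times by analyticity. The vector field is then tangent to the line along a segment, and therefore along the whole line.

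Since $m_i=(1-\gamma)/\beta_i$, tangency means that $\beta_i(f_i-C)$ does not depend on $i$. But as $\kappa\to\infty$ along the line, $y\to0$ and $C\to0$, so

$$\beta_i(f_i-C)\to-\epsilon_i\delta_i=-(1+\gamma\epsilon_id_i).$$

These three limits are distinct, which is a contradiction. So at most countably many values of $\kappa$ are excluded, and the proof is complete. ∎
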